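\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\er}{pABBDCA$_{\mathrm{er}}$}
\newcommand{\se}{pABBDCA$_{\mathrm{se}}$}

\title{A Short Unified Convergence Proof for Spectral Proximal DC Algorithms with Nonmonotone Line Search and Extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
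Wu and Sun proved that three proximal difference-of-convex (DC) algorithms with Barzilai-Borwein parameters and a nonmonotone line search converge to a critical point, with finite length, under the Kurdyka-\L ojasiewicz (KL) property. We replace their six convergence proofs by one self-contained argument built on three short lemmas. The main observation is that the line search by itself makes a fixed Lyapunov function decrease. The argument also weakens the hypotheses. It allows arbitrary bounded extrapolation parameters, with no restart or safeguard. It needs no KL exponent, and it covers problems in which both DC components are nonsmooth. The known local rates follow and extend to the extrapolated methods.
\end{abstract}

\paragraph{MSCodes.} 65K05, 65K10, 49J52, 90C26

\section{Introduction}\label{sec:intro}
This paper concerns the difference-of-convex (DC) program
\begin{equation}\label{eq:problem}
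  \min_{x\in X}\; E(x)=f(x)+g_1(x)-g_2(x)
\end{equation}
on a finite-dimensional Hilbert space $X$. Throughout, $f$ is convex with an $L$-Lipschitz gradient, $g_1$ and $g_2$ are proper closed convex functions, and $E$ is bounded below with compact sublevel sets. A point $x$ is \emph{critical} if $0\in\nabla f(x)+\partial g_1(x)-\partial g_2(x)$.

Wu and Sun \cite{WS} introduced three algorithms for \eqref{eq:problem}. Each computes a proximal trial point $u^n$ with a Barzilai-Borwein parameter \cite{BB}, and then backtracks between $x^n$ and $u^n$ with a nonmonotone test of the type used in \cite{FSS}. The basic method is called pBBDCA. Its variants \er{} and \se{} add extrapolation, controlled respectively by a restart and by an explicit cap. The main result of \cite{WS} is that, under the Kurdyka-\L ojasiewicz (KL) property, the iterates have finite length and converge to a critical point. It is proved as six theorems, one for each algorithm in each of two regularity settings, with fourteen supporting lemmas.

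Two obstacles keep the standard KL argument \cite{ABS,BST} from applying directly. First, the objective may increase. In \cite{WS}, descent is recovered from a lower bound on the step sizes for the first two algorithms, and from the cap for the third. Second, a small subgradient is available at $u^n$, while the line search controls the objective at $x^{n+1}$. Bonettini et al.\ \cite{BLPPR} avoid this mismatch by moving to $u^n$ whenever it is the better point. Later analyses use a merit function with an extra variable \cite{BPR,BOPR}, or approximate subgradients of a weakly convex potential \cite{XLP}. For nonsmooth $g_1$, the proofs in \cite{WS} assume a KL exponent and split into cases according to its value.

We treat both obstacles once, for all three algorithms and both settings.
\begin{itemize}
\item \textbf{Descent from the line search alone.} The last rejected trial bounds the search direction by the two latest steps. The acceptance test then forces $E(x^n)+\frac{\eta}{2}\|x^n-x^{n-1}\|^2$ to decrease eventually, where $\eta$ is the line-search constant. No lower bound on the step sizes, restart or cap is used.
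\item \textbf{One KL argument.} We apply the KL inequality only at the trial point, and turn it into an inequality for the Lyapunov values that telescopes at once. There is no two-step recursion and no case analysis in an exponent.
\item \textbf{Weaker hypotheses.} Theorem~\ref{thm:global} contains \cite[Theorems 1, 2 and 5--8]{WS}. It holds for any bounded nonnegative extrapolation parameters and for general KL functions, and it allows $g_1$ and $g_2$ to be nonsmooth together. Theorem~\ref{thm:rate} contains the rates in \cite[Theorems 3 and 4]{WS}.
\end{itemize}

Several ingredients come from earlier work. Estimating the last rejected trial is the classical Armijo argument. For \se, Wu and Sun already use rejection of the unit step to bound the direction and to bound $E(u^n)$ from below \cite[Lemma 11 and proof of Theorem 8]{WS}. Lyapunov functions of the above form are standard for inertial methods \cite{iPiano,WCP}. We evaluate the conjugate auxiliary function at the new proximal point and the old subgradient, as Liu, Pong and Takeda do \cite{LPT}. Adding a square root to the desingularizing function comes from the separable sum rule of Wang and Wang \cite[Theorem 3.8]{WW}, as used in \cite[proof of Theorem 7]{WS}. Our contribution is to see that the direction bound and the acceptance test already give descent, and to organize the whole proof around that fact. We quote only textbook facts of convex and variational analysis.

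Section~\ref{sec:framework} states a scheme containing the three algorithms. Section~\ref{sec:analysis} proves its global and local convergence, and Section~\ref{sec:conclusion} concludes.

\section{The Algorithmic Framework}\label{sec:framework}

\subsection{A common scheme}
The proof does not depend on how the parameters are selected, so Algorithm~\ref{alg} leaves them free.

\begin{algorithm}[H]
\caption{Proximal DC scheme with nonmonotone line search and extrapolation}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Require:} $x^{-1}=x^0\in X$, $\;0<\alpha_{\min}\le\alpha_{\max}$, $\;0\le\bar\beta<\infty$, $\;\rho\in(0,1)$, $\;\omega>0$, $\;0<\eta<1/\alpha_{\max}$.
\For{$n=0,1,2,\dots$}
\State Pick $\alpha_n\in[\alpha_{\min},\alpha_{\max}]$, $\beta_n\in[0,\bar\beta]$ and $\xi^n\in\partial g_2(x^n)$. Put $y^n=x^n+\beta_n(x^n-x^{n-1})$.
\State With $f_n$ equal to $f$ or to its linearization at $y^n$, compute
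\[
 u^n=\argmin_{x}\Big\{f_n(x)+g_1(x)-\langle\xi^n,x\rangle+\frac{1}{2\alpha_n}\|x-y^n\|^2\Big\},\qquad d^n=u^n-x^n.
\]
\State Put $x^{n+1}=x^n+\lambda_nd^n$, where $\lambda_n$ is the first $\lambda$ among $1,\rho,\rho^2,\dots$ such that
\begin{equation}\label{eq:LS}
 E(x^n+\lambda d^n)\le E(x^n)-\eta\lambda\|d^n\|^2+\frac{\omega}{n+1}\|d^n\|^2 .
\end{equation}
\EndFor
\end{algorithmic}
\end{algorithm}

The algorithms of \cite{WS} clip their Barzilai-Borwein parameters to $[\alpha_{\min},\alpha_{\max}]$, and they are the following special cases.
\begin{itemize}
\item pBBDCA linearizes $f$ and takes $\beta_n=0$. It stops when $d^n=0$, and we then repeat the last iteration forever.
\item \er{} takes $f_n=f$ and $\beta_n\le\bar\beta<1$. If more than $N_{\max}$ reductions of $\lambda$ are needed, it redoes the iteration with $\beta_n=0$. We record only the final pass.
\item \se{} takes $f_n=f$ and chooses $\beta_n\in[0,\bar\beta]$, with $\bar\beta<1$, by a formula involving earlier parameters.
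\end{itemize}
If $E(x^0)=+\infty$, then the first trial is accepted and $E(x^1)=E(u^0)<\infty$. Hence $E(x^n)$ is finite for $n\ge1$, and all estimates below are for such $n$. The subproblem enters the proof only through its optimality condition
\begin{equation}\label{eq:opt}
 v^n:=\xi^n-\nabla f(p^n)-\frac{u^n-y^n}{\alpha_n}\in\partial g_1(u^n),\qquad p^n\in\{u^n,y^n\}.
\end{equation}

\subsection{Assumptions}
We write $\partial$ for the limiting subdifferential, which is the usual one for convex functions.

\begin{definition}[KL property and KL exponent \cite{ABS,BST}]\label{def:KL}
A proper closed function $h$ has the \emph{KL property} at $\bar z$ if there are an open neighborhood $\mathcal O$ of $\bar z$, a number $\varepsilon>0$, and a continuous concave function $\psi$ on $[0,\varepsilon)$, with $\psi(0)=0$ and with a continuous positive derivative on $(0,\varepsilon)$, such that
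\[
 \psi'\big(h(z)-h(\bar z)\big)\,\dist(0,\partial h(z))\ge1
 \qquad\text{if } z\in\mathcal O \text{ and } 0<h(z)-h(\bar z)<\varepsilon .
\]
It has \emph{exponent} $\theta\in[0,1)$ at $\bar z$ if one can take $\psi(t)=ct^{1-\theta}$. We call $h$ a \emph{KL function} if it has the KL property at every $\bar z$ with $0\in\partial h(\bar z)$.
\end{definition}

Let $g_2^*$ be the Fenchel conjugate of $g_2$, and define
\[
 \cE(x,\xi)=f(x)+g_1(x)-\langle x,\xi\rangle+g_2^*(\xi).
\]
From now on, one of the following two assumptions is in force.

\begin{assumption}\label{A1}
The function $g_2$ is real-valued, and $\cE$ is a KL function.
\end{assumption}

\begin{assumption}\label{A2}
The function $g_2$ is differentiable on $X$ with a locally Lipschitz gradient, and $E$ is a KL function.
\end{assumption}

Theorems 1, 5 and 7 of \cite{WS} require $\cE$ to be a KL function and $g_1$ to be smooth. Then $g_2\le f+g_1-\inf E<\infty$, so Assumption~\ref{A1} holds. Theorems 2, 6 and 8 of \cite{WS} require Assumption~\ref{A2} together with a KL exponent.

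We use the following standard facts. The subdifferential of a proper closed convex function has a closed graph. A real-valued convex function is continuous, and its subdifferential is nonempty and bounded on bounded sets \cite[\S\S10, 23, 24]{Rock}. By the Fenchel-Young inequality \cite[Theorem 23.5]{Rock}, $\cE(x,\xi)\ge E(x)$, and if $\xi\in\partial g_2(x)$, then equality holds and $x\in\partial g_2^*(\xi)$. Finally, the sum rule for a $C^1$ function and a convex function \cite[Exercise 8.8(c), Proposition 8.12]{RW} gives
\begin{equation}\label{eq:subdiff}
\begin{aligned}
 \partial\cE(x,\xi)&=\big(\nabla f(x)+\partial g_1(x)-\xi\big)\times\big(\partial g_2^*(\xi)-x\big),\\
 \partial E(x)&=\nabla f(x)+\partial g_1(x)-\nabla g_2(x)\qquad\text{under Assumption~\ref{A2}}.
\end{aligned}
\end{equation}

\section{Convergence Analysis}\label{sec:analysis}
Set
\[
 a_n=\|x^{n+1}-x^n\|=\lambda_n\|d^n\|,\qquad
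 \delta=\frac1{\alpha_{\max}}-\eta>0,\qquad b=L+\frac1{\alpha_{\min}} .
\]
Constants in the $O(\cdot)$ notation do not depend on $n$. The first lemma bounds the direction by the two latest steps, however small $\lambda_n$ may be.

\begin{lemma}\label{lem:direction}
The line search terminates, and
\begin{equation}\label{eq:direction}
 \|d^n\|\le Ka_n+\frac{b}{\delta}\,\beta_na_{n-1},\qquad K:=\max\Big\{1,\frac{L}{2\rho\delta}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
If $d^n=0$, the first trial is accepted and there is nothing to prove. Let $d^n\ne0$. We have
\[
 \langle\nabla f(x^n)-\nabla f(p^n),d^n\rangle\le L\beta_na_{n-1}\|d^n\|.
\]
For $p^n=y^n$ this follows from Lipschitz continuity, and for $p^n=u^n$ the left side is nonpositive by convexity of $f$. For $\lambda\in(0,1]$, convexity and \eqref{eq:opt} give
\[
 g_1(x^n+\lambda d^n)-g_1(x^n)\le\lambda\big(g_1(u^n)-g_1(x^n)\big)\le\lambda\langle v^n,d^n\rangle .
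\]
Add the descent lemma for $f$ and the subgradient inequality for $g_2$ at $x^n$, and then substitute the definition of $v^n$. This yields
\begin{equation}\label{eq:slope}
\begin{aligned}
 \frac{E(x^n+\lambda d^n)-E(x^n)}{\lambda}
 &\le\langle\nabla f(x^n)+v^n-\xi^n,d^n\rangle+\frac{L\lambda}{2}\|d^n\|^2\\
 &\le\|d^n\|\Big(b\beta_na_{n-1}-\frac{\|d^n\|}{\alpha_{\max}}+\frac{L\lambda}{2}\|d^n\|\Big).
\end{aligned}
\end{equation}
Thus $\limsup_{\lambda\downarrow0}E(x^n+\lambda d^n)\le E(x^n)$. The last term of \eqref{eq:LS} is positive, so the search terminates.

If $\lambda_n=1$, then $\|d^n\|=a_n$. Otherwise $\lambda=\lambda_n/\rho$ was rejected, so for this $\lambda$ the left side of \eqref{eq:slope} exceeds $-\eta\|d^n\|^2$. Dividing by $\|d^n\|$ gives $\delta\|d^n\|\le b\beta_na_{n-1}+\frac{L}{2\rho}a_n$.
\end{proof}

Because of \eqref{eq:direction}, the relaxation term in \eqref{eq:LS} is eventually absorbed by two consecutive squared steps. This gives descent of
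\[
 V_n:=E(x^n)+\frac\eta2a_{n-1}^2 .
\]

\begin{lemma}\label{lem:descent}
There is $N_0\ge1$ such that
\begin{equation}\label{eq:descent}
 V_n-V_{n+1}\ge\frac\eta4\big(a_n^2+a_{n-1}^2\big),\qquad n\ge N_0 .
\end{equation}
The sequences $\{V_n\}$ and $\{E(x^n)\}$ have a common finite limit $\zeta$, and $\{x^n\}$, $\{u^n\}$, $\{\xi^n\}$ are bounded.
\end{lemma}

\begin{proof}
Since $\lambda_n\|d^n\|^2\ge a_n^2$, the test \eqref{eq:LS} gives
\[
 V_n-V_{n+1}\ge\frac\eta2\big(a_n^2+a_{n-1}^2\big)-\frac{\omega}{n+1}\|d^n\|^2 .
\]
By Lemma~\ref{lem:direction}, $\|d^n\|^2=O(a_n^2+a_{n-1}^2)$, and \eqref{eq:descent} follows for large $n$. As $E$ is bounded below, $V_n$ converges. Hence $a_n\to0$, $d^n\to0$, and $E(x^n)$ has the same limit as $V_n$. For $n\ge N_0$, the point $x^n$ lies in the compact set $\{E\le V_{N_0}\}$. So $u^n=x^n+d^n$ and $\xi^n\in\partial g_2(x^n)$ are bounded as well.
\end{proof}

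For $n\ge N_0$, put $\Delta_n=V_n-\zeta\ge0$ and $s_n=\sqrt{\Delta_n-\Delta_{n+1}}$, so that $s_n\to0$. By \eqref{eq:descent} and \eqref{eq:direction},
\begin{equation}\label{eq:O}
 a_n,\quad a_{n-1},\quad\|d^n\|,\quad\|u^n-y^n\|\quad\text{are all } O(s_n).
\end{equation}
To treat the two assumptions together, let
\[
 \Phi=\cE,\ \ z^n=(u^n,\xi^n)\quad\text{under Assumption~\ref{A1}};\qquad
 \Phi=E,\ \ z^n=u^n\quad\text{under Assumption~\ref{A2}}.
\]
In both cases $E(u^n)\le\Phi(z^n)\le\cE(u^n,\xi^n)$. The last lemma collects what we need to know at the trial points.

\begin{lemma}\label{lem:trial}
\begin{enumerate}[label=\textup{(\roman*)}]
\item There is $C>0$ such that, for $n\ge N_0$,
\begin{equation}\label{eq:two}
 \Phi(z^n)-\zeta\ge\Delta_n-Cs_n^2,\qquad \dist(0,\partial\Phi(z^n))\le Cs_n .
\end{equation}
\item Every cluster point of $\{x^n\}$ is critical. Moreover, $\Phi(z^n)\to\zeta$, and every cluster point $\bar z$ of $\{z^n\}$ satisfies $\Phi(\bar z)=\zeta$ and $0\in\partial\Phi(\bar z)$.
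\end{enumerate}
\end{lemma}

\begin{proof}
(i) If the unit step is accepted, then $E(u^n)=E(x^{n+1})=V_n-s_n^2-\frac\eta2a_n^2$. If it is rejected, then $E(u^n)>E(x^n)-\eta\|d^n\|^2=V_n-\frac\eta2a_{n-1}^2-\eta\|d^n\|^2$. In either case, \eqref{eq:O} gives the first inequality.

For the second, let $w^n=\nabla f(u^n)+v^n-\xi^n$. By \eqref{eq:opt}, $\|w^n\|\le b\|u^n-y^n\|=O(s_n)$. By \eqref{eq:subdiff} and $x^n\in\partial g_2^*(\xi^n)$,
\[
 (w^n,-d^n)\in\partial\cE(u^n,\xi^n),\qquad
 w^n+\nabla g_2(x^n)-\nabla g_2(u^n)\in\partial E(u^n),
\]
the latter under Assumption~\ref{A2}, where $\nabla g_2$ is Lipschitz on bounded sets. By \eqref{eq:O}, the relevant subgradient has norm $O(s_n)$.

(ii) Every subsequence has a further subsequence along which $(u^n,\xi^n)$ converges, say to $(\bar x,\bar\xi)$. It suffices to argue along such a subsequence. We have $x^n\to\bar x$ and, since $w^n\to0$, also $v^n\to\bar\xi-\nabla f(\bar x)$. Closedness of the subdifferentials gives
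\[
 \bar\xi\in\partial g_2(\bar x),\qquad \bar\xi-\nabla f(\bar x)\in\partial g_1(\bar x).
\]
So $\bar x$ is critical, and $\bar z=\lim z^n$ satisfies $\Phi(\bar z)=E(\bar x)$ and, by \eqref{eq:subdiff}, $0\in\partial\Phi(\bar z)$. The Fenchel-Young equality at $(x^n,\xi^n)$ and the subgradient inequality for $g_1$ at $u^n$ give
\[
 \Phi(z^n)\le\cE(u^n,\xi^n)\le f(u^n)+g_1(\bar x)+\langle v^n,u^n-\bar x\rangle-g_2(x^n)-\langle\xi^n,d^n\rangle\longrightarrow E(\bar x).
\]
Together with (i) and the lower semicontinuity of $E$, this shows that
\[
 \zeta\le\liminf\Phi(z^n)\le\limsup\Phi(z^n)\le E(\bar x)\le\lim E(x^n)=\zeta .\qedhere
\]
\end{proof}

\subsection{Global convergence}

\begin{theorem}\label{thm:global}
Let Assumption~\ref{A1} or Assumption~\ref{A2} hold, and let $\{x^n\}$ be generated by Algorithm~\ref{alg}, in particular by pBBDCA, \er{} or \se.
\begin{enumerate}[label=\textup{(\roman*)}]
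\item \textbf{Monotonicity:} $E(x^n)$ has a finite limit $\zeta$. It is eventually nonincreasing if $\inf_n\lambda_n>0$, which is the case for pBBDCA and \er.
\item \textbf{Boundedness:} $\{x^n\}$ and $\{\xi^n\}$ are bounded.
\item \textbf{Optimality:} Each cluster point of $\{x^n\}$ is critical for \eqref{eq:problem}.
\item \textbf{Convergence:} $\sum_{n=0}^\infty\|x^{n+1}-x^n\|<\infty$, and $x^n$ converges to a critical point $x^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)--(iii) By \eqref{eq:LS}, $E(x^{n+1})\le E(x^n)$ whenever $\omega/(n+1)\le\eta\lambda_n$. If $\beta_n=0$, then \eqref{eq:direction} gives $\lambda_n\ge1/K$. If $\beta_n>0$ in \er, then $\lambda_n\ge\rho^{N_{\max}}$. The other claims are in Lemmas~\ref{lem:descent} and~\ref{lem:trial}.

(iv) We first make the KL inequality uniform, as in \cite[Lemma 6]{BST}. By Lemma~\ref{lem:trial}(ii), Definition~\ref{def:KL} applies to $\Phi$ at every cluster point of $\{z^n\}$, with value $\zeta$. The cluster set is compact, so finitely many of the neighborhoods $\mathcal O$ cover it, and their union contains $z^n$ for all large $n$. Let $\varepsilon$ be the smallest of the corresponding numbers, and let $\psi$ be the sum of the corresponding functions on $[0,\varepsilon)$. For all large $n$, we have $\Delta_n<\varepsilon$ and $\Phi(z^n)<\zeta+\varepsilon$, so \eqref{eq:two} gives
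\begin{equation}\label{eq:KL}
 Cs_n\,\psi'\big(\Phi(z^n)-\zeta\big)\ge1\qquad\text{whenever }\Phi(z^n)>\zeta .
\end{equation}

Define the concave function $\Psi(t)=2C\psi(t/2)+2\sqrt{2Ct}$. We claim that, for large $n$ with $\Delta_n>0$,
\begin{equation}\label{eq:key}
 s_n\Psi'(\Delta_n)=Cs_n\psi'(\Delta_n/2)+s_n\sqrt{2C/\Delta_n}\;\ge\;1 .
\end{equation}
If $Cs_n^2\ge\Delta_n/2$, the second term is at least $1$. Otherwise $\Phi(z^n)-\zeta>\Delta_n/2$ by \eqref{eq:two}, and the first term is at least $1$ by \eqref{eq:KL}, since $\psi'$ is nonincreasing.

Multiplying \eqref{eq:key} by $s_n$ and using concavity, we get
\[
 s_n\le\Psi'(\Delta_n)(\Delta_n-\Delta_{n+1})\le\Psi(\Delta_n)-\Psi(\Delta_{n+1}).
\]
The resulting bound on $s_n$ also holds when $\Delta_n=0$, since then $s_n=\Delta_{n+1}=0$. By \eqref{eq:descent}, $a_n\le2s_n/\sqrt\eta$, and therefore
\begin{equation}\label{eq:tail}
 \sum_{k=n}^\infty\|x^{k+1}-x^k\|\le\frac{2}{\sqrt\eta}\,\Psi(\Delta_n)<\infty\qquad\text{for all large }n .
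\end{equation}
Hence $x^n$ converges, and its limit is critical by (iii).
\end{proof}

\begin{remark}
The formula for $\beta_n$ played no role. Lemma~\ref{lem:direction} explains why: a direction much longer than the previous step can be accepted only with $\lambda_n$ bounded away from zero, and it then pays for the relaxation in \eqref{eq:LS} through its own decrease. A shorter direction is paid for by the term $\frac\eta2a_{n-1}^2$ in $V_n$. The restart and the cap of \cite{WS} may still improve practical performance, which we do not study here.
\end{remark}

\subsection{Local convergence}
Rates follow from \eqref{eq:key} and \eqref{eq:tail} by the usual argument of Attouch and Bolte \cite{AB}.

\begin{theorem}\label{thm:rate}
In the setting of Theorem~\ref{thm:global}, suppose that $\Phi$ has KL exponent $\theta\in[0,1)$ at every cluster point of $\{z^n\}$.
\begin{enumerate}[label=\textup{(\roman*)}]
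\item If $\theta\le1/2$, then $\|x^n-x^*\|=O(q^n)$ for some $q\in(0,1)$.
\item If $\theta>1/2$, then $\|x^n-x^*\|=O\big(n^{-(1-\theta)/(2\theta-1)}\big)$.
\item If $\theta<1/2$, $\Phi=\cE$, $\beta_n\equiv0$, and $g_1$ is differentiable on $X$ with a locally Lipschitz gradient, then $d^n=0$ for all large $n$. In particular, pBBDCA stops after finitely many iterations.
\end{enumerate}
\end{theorem}

The only cluster point of $\{z^n\}$ is $x^*$ when $\Phi=E$. It is $(x^*,\nabla f(x^*)+\nabla g_1(x^*))$ when $\Phi=\cE$ and $g_1$ is smooth. These are the points at which \cite[Theorems 3 and 4]{WS} assume an exponent.

\begin{proof}
(i), (ii) If $\Delta_n=0$ for some $n\ge N_0$, the iterates are eventually constant by \eqref{eq:descent}. So assume $\Delta_n>0$ for all $n\ge N_0$, and put $\vartheta=\max\{\theta,1/2\}$. We may take $\psi(t)=ct^{1-\theta}$ in the proof of Theorem~\ref{thm:global}. Then $\Psi(t)=O(t^{1-\vartheta})$ and $\Psi'(t)=O(t^{-\vartheta})$ as $t\downarrow0$. By \eqref{eq:key} and \eqref{eq:tail}, there is $\gamma\in(0,1)$ such that, for large $n$,
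\[
 \Delta_n-\Delta_{n+1}\ge\gamma\Delta_n^{2\vartheta},\qquad \|x^n-x^*\|=O(\Delta_n^{1-\vartheta}).
\]
If $\vartheta=1/2$, then $\Delta_{n+1}\le(1-\gamma)\Delta_n$, which proves (i). If $r=2\theta-1>0$, convexity of $t\mapsto t^{-r}$ gives
\[
 \Delta_{n+1}^{-r}-\Delta_n^{-r}\ge r\Delta_n^{-r-1}(\Delta_n-\Delta_{n+1})\ge r\gamma .
\]
Thus $\Delta_n=O(n^{-1/r})$, which proves (ii).

(iii) Here $\lambda_n\ge1/K$, so $E(x^n)$ is eventually nonincreasing, and \eqref{eq:LS} gives, for large $n$,
\[
 \cE(x^n,\xi^n)-\zeta\ge E(x^n)-E(x^{n+1})\ge\frac{\eta}{2K}\|d^n\|^2 .
\]
By \eqref{eq:subdiff}, $(\nabla f(x^n)+\nabla g_1(x^n)-\xi^n,\,0)\in\partial\cE(x^n,\xi^n)$. This vector has norm $O(\|d^n\|)$, by \eqref{eq:opt} with $y^n=x^n$ and $v^n=\nabla g_1(u^n)$. Also, $(x^n,\xi^n)$ tends to the cluster point of $\{z^n\}$, and $\cE(x^n,\xi^n)=E(x^n)\to\zeta$. For large $n$ with $d^n\ne0$, the KL inequality at $(x^n,\xi^n)$ therefore yields $\|d^n\|^{2\theta}=O(\|d^n\|)$. Since $2\theta<1$ and $d^n\to0$, there are only finitely many such $n$.
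\end{proof}

\section{Conclusion}\label{sec:conclusion}
The global convergence theory of \cite{WS} follows from one bound on the search direction, one Lyapunov function and one telescoping inequality. The first two come directly from the rejection and acceptance tests of the line search. As a result, the same proof applies to every rule that keeps $\alpha_n$ in $[\alpha_{\min},\alpha_{\max}]$ and $\beta_n$ nonnegative and bounded, whether or not the smooth term is linearized.

\end{document}
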